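# A Parity Effect in Distribution-Free Error Estimation with Limited Independence

Claude

*Autonomous unpublished manuscript*

***Abstract*—The resubstitution estimate for linear discrimination in $\mathbf R^d$ is studied when the $n$ observations of a class are only $k$-wise independent, with $d$ and $k$ fixed. Its largest mean absolute error, over all distributions and procedures, has exact order $n^{-1/(d+1)}$ if $k\in\{2,3\}$ and $d\ge2$. If $k\in\{2d,2d+1\}$, the order depends on the parity of $d$. It is exactly $n^{-1/2}(\log n)^{1-1/(2d)}$ for even $d$, and it is $n^{-1/2}\log n$, within a factor $\log\log n$, for odd $d$.**

## I. Introduction

A statistician must guess the *state* $\theta\in\{1,2\}$ of an *observation* $X\in\mathbf R^d$. The *data* consist of one sample for each state and are independent of $X$. A linear procedure uses them to select a half-space

$$H=\{x:w^tx\ge w_0\}$$

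and guesses state 1 exactly when $X\in H$. Let $L_i$ be its probability of error given the data and $\theta=i$. The resubstitution estimate $\hat L_i$ is the fraction of the $i$th sample that it misclassifies.

Fix a state $i$, and let its sample $X_1,\dots,X_n$ have common law $\mu$ and empirical measure $\hat\mu$. Then

$$|\hat L_i-L_i|\le\Delta=\sup_H|\hat\mu(H)-\mu(H)|.\tag{1}$$

Devroye and Wagner [1] combined (1) with the inequality of Vapnik and Chervonenkis [2] to get a confidence interval that is valid for every distribution and every procedure. For independent data, the worst case of $E\Delta$ is now known to have order $\sqrt{d/n}$ when $n\ge d$; see [3], [4] for sharper results.

The only assumption in [1] about the way a sample from $\mu$ is drawn is independence. We ask what remains when this assumption is weakened. A sample is *$k$-wise independent* if any $k$ of its members are independent, as when it is generated with a hash function of limited independence. Put

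$$R_n=\sup E\Delta,\tag{2}$$

where the supremum is over all $\mu$ and all $k$-wise independent samples of size $n$ from $\mu$. Since a procedure can select a half-space that nearly attains $\Delta$, the number $R_n$ is the best bound on $E|\hat L_i-L_i|$ that holds for all distributions and procedures.

The closest earlier result concerns $d=1$. Narayanan [5] showed that a walk with $n$ pairwise independent fair steps can have expected maximum of order $\sqrt n\log n$, the most allowed by the Rademacher–Menshov inequality [6]. Four-wise independence restores the order $\sqrt n$ [7]. In higher dimensions, sufficient amounts of independence have been given for geometric sampling by Goodrich and Ramos [8] and for anchored boxes by Suzuki [9]. We know of no earlier determination of the order of (2) for $d\ge2$ and $2\le k\le 2d+1$.

Throughout, $k\ge2$, $m=\lfloor k/2\rfloor$ and $n\ge3$. The letters $c,C,\delta$ denote positive constants depending only on $d$ and $k$, and $\asymp$ means equality up to such constants. We prove that

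$$R_n\asymp n^{-1/(d+1)},\qquad m=1<d,\tag{3}$$

$$R_n\asymp\frac{(\log n)^{1-1/(2d)}}{\sqrt n},\qquad m=d\ \text{ even},\tag{4}$$

$$\frac{c\log n}{\sqrt n\,\log\log n}\le R_n\le\frac{C\log n}{\sqrt n},\qquad m=d\ \text{ odd}.\tag{5}$$

For the other values of $m$ we prove

$$c\max\{n^{-m/(d+1)},\,n^{-1/2+\delta}\}\le R_n\le Cn^{-m/(d+m)},\qquad m<d,\tag{6}$$

$$R_n\asymp n^{-1/2},\qquad m>d.\tag{7}$$

The case $m=1$ of (6) is (3). Thus pairwise independence always gives a distribution-free bound, but the sample size needed for accuracy $\epsilon$ is of order $\epsilon^{-(d+1)}$ when $d\ge2$.

The main interest lies in (4) and (5). The logarithm of the one-dimensional theory keeps its full exponent in every odd dimension and loses exactly $1/(2d)$ of it in every even dimension. In the plane the answer is complete: the order is $n^{-1/3}$ for $k=2,3$, it is $n^{-1/2}(\log n)^{3/4}$ for $k=4,5$, and it is $n^{-1/2}$ for $k\ge6$.

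The lower bounds in (4) and (5) hold with $\mu$ uniform on a box. In all examples, the joint law of the sample depends on $n$. We do not remove the factor $\log\log n$ in (5), and we do not close the gap in (6) for $1<m<d$.

## II. Upper Bounds

Write $\nu=\sqrt n(\hat\mu-\mu)$, and let $\|\cdot\|_p$ denote the $L^p$ norm. If $|\varphi|\le1$ and $\varphi$ vanishes outside a set of measure at most $p$, where $p\ge1/n$, then

$$\|\nu(\varphi)\|_{2m}\le C\sqrt p.\tag{8}$$

Indeed, the $2m$th moment is the same as for independent data, and expanding it gives at most $Cn^{-m}\sum_{l=1}^m(np)^l$. We also use the inequality $\|\max_{l\le N}|Y_l|\|_{2m}\le N^{1/(2m)}\max_l\|Y_l\|_{2m}$.

### A. Brackets and chaining

We first show the following. *For every $\mu$ and $r\ge1$, the half-spaces can be divided into at most $Cr^d$ classes so that the members of each class agree outside a Borel set of measure at most $1/r$.* Related coverings appear in [10].

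We use the cutting lemma [11], [12]. Given $N$ hyperplanes in $\mathbf R^d$, with repetitions allowed, it covers $\mathbf R^d$ by at most $Cr^d$ closed, possibly unbounded, $d$-dimensional simplices, the interior of each of which meets at most $N/r$ of the hyperplanes.

Scale $(w,w_0)$ so that one coordinate is $\pm1$. This gives $2(d+1)$ copies of $\mathbf R^d$ as parameter spaces. On each of them, $\lambda_x=w^tx-w_0$ is an affine function of the parameter. For a simplex $\sigma$, let $E_\sigma$ be the set of $x$ for which $\lambda_x$ takes both strict signs on $\sigma$.

The sets $E_\sigma$ are Boolean combinations of a bounded number of half-spaces. By [2], some finite sample approximates all their measures within $1/(2r)$. Apply the cutting lemma, with $2r$, to the hyperplanes $\{\lambda_x=0\}$ of that sample. Each resulting simplex has $\mu(E_\sigma)\le1/r$. If $x\notin E_\sigma$, the sign of $\lambda_x$ is constant on the relative interior of each face of $\sigma$. These relative interiors give the required classes, with any overlaps assigned arbitrarily.

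Now let $2^J\le n$. Form the classes for $r=2^j$, $0\le j\le J$, and choose a representative of each. Given $H$, let $H_J$ represent its class at level $J$, and let $H_{j-1}$ represent the class of $H_j$ at level $j-1$. Put $H_{-1}=\emptyset$ and $D_j=I_{H_j}-I_{H_{j-1}}$.

The function $D_j$ is determined by $H_j$, has at most $C2^{jd}$ possible values, and vanishes outside a set of measure at most $2^{1-j}$. With $E$ ranging over the exceptional sets at level $J$,

$$\sqrt n\,\Delta\le\max_{H_J}\Big|\sum_{j=0}^J\nu(D_j)\Big|+\max_E|\nu(E)|+2\sqrt n\,2^{-J}.\tag{9}$$

Hence, by (8),

$$\sqrt n\,\|\Delta\|_{2m}\le C\sum_{j=0}^J2^{j(d/m-1)/2}+2\sqrt n\,2^{-J}.$$

Take $2^J\asymp n^{m/(d+m)}$ if $m<d$, and $2^J\asymp\sqrt n$ otherwise. This proves the upper bounds in (3), (5), (6) and (7). Independent data and a fixed half-space of measure $1/2$ give

$$R_n\ge cn^{-1/2}\tag{10}$$

for every $k$, which completes (7).

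### B. Even dimension

Let $m=d$ be even and $J=\lfloor\frac12\log_2n\rfloor$. The last two terms of (9) have bounded mean. Let $H_J$ now denote the random representative that attains the first maximum. Let $H_j,D_j$ belong to its chain, and let $\varepsilon=\pm1$ be the sign of $\nu(H_J)$. We show that

$$\sum_{j=a+1}^bE\,\varepsilon\nu(D_j)\le C(b-a)^{1-1/(2d)}\tag{11}$$

whenever $a<b\le J$ and $b-a\le a/(2d^2)$.

This suffices for the upper bound in (4). Each level $j\le4d^2$ contributes at most $C$ by (8). The other levels can be divided into such windows with geometrically increasing left endpoints, and so contribute at most $CJ^{1-1/(2d)}$ in all.

*Partitions.* Put $K=2^{(b-a)d}$. Order the possible values of $H_b$ so that, for every $j\le b$, those with the same $H_j$ are consecutive. After an independent randomization, these values correspond, in order, to consecutive intervals of a uniform variable on $[0,1)$.

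For $a\le j\le b$, cut $[0,1)$ where $H_j$ changes, at the multiples of $2^{-jd}$, and after every $K$th value of $H_b$. This gives nested partitions $\mathcal P_j$ of the probability space such that:

- $\mathcal P_j$ has at most $C2^{jd}$ atoms, each of probability at most $2^{-jd}$;
- $D_j$ is a fixed function on each atom of $\mathcal P_j$;
- $H_b$ takes at most $K$ values on each atom of $\mathcal P_a$.

For $u\in\mathcal P_a$, let the vector $\beta_u(x)$ list the functions $2^{(j-1)/2}(D_j(x)-\mu(D_j))$, $a<j\le b$, that can occur on $u$. It has at most $K^2$ coordinates. Each has variance at most 1 and is bounded by $Cn^{1/4}$. Let $\Sigma_u$ be its covariance matrix under $\mu$, and put

$$\phi_u=(I+\Sigma_u)^{-1/2}\beta_u,\qquad g_u=n^{-1/2}\sum_i\phi_u(X_i).$$

Then $\phi_u$ is centered and has covariance at most $I$. Place the vectors for different $u$ in orthogonal spaces, and define $g=\varepsilon g_u$ on the event $u$. On each atom $v\in\mathcal P_j$, $a<j\le b$, we have

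$$\varepsilon\nu(D_j)=2^{-j/2}\langle c_v,g\rangle\tag{12}$$

for a nonrandom vector $c_v$ with $|c_v|\le2$.

*A bound for two copies.* Let $g'$ come from an independent copy of the whole experiment. We claim that

$$E\langle g,g'\rangle^d=\sum_{u\in\mathcal P_a}\big|E[g_u^{\otimes d}I_u]\big|^2\le C,\tag{13}$$

where tensors carry the Euclidean norm.

Write $g_u^{\otimes d}=U+W$, where $U$ collects the terms with $d$ distinct sample indices. Let $A$ be a unit tensor and expand $E\langle A,U\rangle^2$. By $2d$-wise independence, a pair of index tuples contributes zero unless one is a permutation of the other, and then it contributes at most $n^{-d}$. Thus $E\langle A,U\rangle^2\le d!$, and

$$|E[UI_u]|^2\le d!\,P(u).$$

By inclusion and exclusion over coincidences of indices, $W$ is a combination, with bounded coefficients, of tensor products of the sums $n^{-r/2}\sum_i\phi_u(X_i)^{\otimes r}$. Each product has a factor with $r\ge2$. Such a factor has norm at most $Q^{r/2}$, where $Q=n^{-1}\sum_i|\phi_u(X_i)|^2$. Therefore

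$$|W|\le CQ\,(|g_u|+\sqrt Q)^{d-2}.$$

Apply (8) to the functions $D_j$ and, after scaling, to the squared coordinates of $\beta_u$, which are bounded by $C\sqrt n$. Since $(I+\Sigma_u)^{-1/2}$ is a contraction, we get $\||g_u|\|_{2d}\le CK$ and $\|Q\|_{2d}\le CK^2$. Hölder's inequality gives $\||W|\|_{2d/(d-1)}\le CK^d$, and then

$$|E[WI_u]|^2\le CK^{2d}P(u)^{1+1/d}\le C2^{2d^2(b-a)-a}P(u)\le CP(u).$$

Summing over $u$ proves (13).

*The use of parity.* Let $\tau$ be the last level $j\in[a,b]$ at which the two copies lie in the same atom of $\mathcal P_j$, with $\tau=-\infty$ if there is none. Put

$$e_i=E\big[\langle g,g'\rangle^dI_{[\tau=i]}\big].$$

Since $d$ is even, the $e_i$ are absolute moments, and their sum is at most $C$ by (13). Also $P[\tau=i]\le2^{-id}$. By Hölder's inequality,

$$\sum_{v\in\mathcal P_j}|E[gI_v]|^2=E\big[\langle g,g'\rangle I_{[\tau\ge j]}\big]\le\sum_{i=j}^be_i^{1/d}2^{-i(d-1)}.$$

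Now (12) and the Cauchy–Schwarz inequality over the atoms of $\mathcal P_j$ give

$$E\,\varepsilon\nu(D_j)\le C\sum_{i=j}^be_i^{1/(2d)}2^{-(i-j)(d-1)/2}.$$

The sum over $j$ is at most $C\sum_{i=a+1}^be_i^{1/(2d)}\le C(b-a)^{1-1/(2d)}$. This proves (11).

## III. An Example from Distinct Sums

We prove that $R_n\ge cn^{-m/(d+1)}$. The construction adapts the familiar way of making $k$-wise independent signs from vectors with no short linear relation [13].

For a prime $p$ and $m\ge2$, Bose and Chowla [14] give $p$ positive integers below $p^m$ whose sums of $m$ terms, repetitions allowed, are distinct apart from order. There are therefore $n$ such integers below $(2n)^m$. For $m=1$ this is trivial.

Write these integers with $d+1$ digits in base $q=\lceil(2n)^{m/(d+1)}\rceil$, and add $(k+1)q$ to the first digit. We obtain a set $\mathcal Z$ of $n$ integer vectors $z=(z_0,\dots,z_d)$. No signed sum of between 1 and $k$ distinct members of $\mathcal Z$ is zero. Indeed, the first coordinate would force equally many plus and minus signs, and this would contradict the distinctness of the sums.

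Let $\omega$ be uniform on $[-\frac12,\frac12]^{d+1}$. Given $\omega$, choose independent signs $\zeta_z$ with means $\cos(2\pi\omega^tz)$. Expanding the cosines into exponentials shows that every product of between 1 and $k$ distinct signs has mean zero. The signs are therefore fair and $k$-wise independent.

Put $x(z)=(z_1,\dots,z_d)/z_0\in[0,1]^d$, and consider the random slab

$$A=\Big\{x:\ \Big|\omega_0+\sum_{l=1}^d\omega_lx_l\Big|\le\frac1{6(k+2)q}\Big\}.$$

Conditioning on $|\omega_l|\le1/(4d)$ for $1\le l\le d$ shows that $P[x(z)\in A]\ge c/q$. When $x(z)\in A$, the conditional mean of $\zeta_z$ is at least $1/2$.

Independently, draw $Z_1,\dots,Z_n$ uniformly from $\mathcal Z$ with replacement. Let $\xi_i=\zeta_{Z_i}$ at the first occurrence of each value, and use fresh fair signs at repetitions. Put $X_i=x(Z_i)$ if $\xi_i=1$, and $X_i=0$ otherwise. Given the $Z_i$, the $\xi_i$ are fair and $k$-wise independent. Hence the $X_i$ are $k$-wise independent with a common law $\mu$.

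Each value in $\mathcal Z$ occurs with probability at least $1-1/e$, and $E|\sum_i\xi_i|\le\sqrt n$. Therefore

$$E[\hat\mu(A)-\mu(A)]=\frac1{2n}E\sum_i\xi_i\big(I_A(x(Z_i))-I_A(0)\big)\ge\frac cq-\frac1{2\sqrt n}.$$

The left side is at most $2E\Delta$. Together with (10), this proves the first lower bound in (6), and hence (3).

## IV. An Example with Many Scales

We now prove the remaining lower bounds. It suffices to take $k=2m+1$. We first construct a vector that has Gaussian moments through order $k$ but is large along a random path in a tree. We then identify paths with half-spaces and turn the vector into a sample.

The following fact is used twice. *Let $P$ be a polynomial of degree at most $k$ in finitely many independent standard Gaussians, or in fair signs. There is a function $\tilde P$ of the same variables such that*

$$\|\tilde P\|_\infty\le3^k\|P\|_2,\qquad E\tilde PQ=EPQ\quad\text{whenever }\deg Q\le k.\tag{14}$$

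Indeed, hypercontractivity [15] gives $\|Q\|_4\le3^{k/2}\|Q\|_2$, and hence $\|Q\|_2\le3^k\|Q\|_1$. The Hahn–Banach theorem extends the functional $Q\mapsto EPQ$ to $L^1$, and $\tilde P$ represents the extension. O'Donnell and Zhao [16] use such a duality to correct nearly $k$-wise independent signs.

### A. Matching moments on a tree

Let $B\ge2$ be even and $J\ge1$. In the $B$-ary tree, divide the children of each node into two equal halves. Let $v_0,v_1,\dots$ be a uniformly random path from the root, and let $\sigma_j=\pm1$ indicate the half containing $v_{j+1}$. These signs are suggested by the dyadic shift of Petermichl [17].

Let $V$ be the set of nodes at levels $J<j\le2J$, and let $\mathbf e_v$ be the coordinate vectors of $\mathbf R^V$. Put

$$f=\sum_{j=J+1}^{2J}B^{j/(2m)}\sigma_j\mathbf e_{v_j},\qquad
\Gamma=\begin{cases}J,&m\text{ even},\\1+JB^{-1/(2m)},&m\text{ odd},\end{cases}$$

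and $\lambda=c\,\Gamma^{-1/(2m)}$, with $c$ sufficiently small.

We claim the following. *Jointly with the path, one can define $g\in\mathbf R^V$ and $\eta\in\{0,\pm1\}$ so that all mixed moments of $g$ through order $k$ are standard Gaussian, and*

$$E[\eta g\mid\text{path}]=\tfrac12\lambda f,\qquad\|g_v\|_{k+1}\le CB^J.\tag{15}$$

For a multi-index $\alpha$, let $\mathrm{He}_\alpha$ be the corresponding product of monic Hermite polynomials. A law has the required moments exactly when its Hermite moments $E\,\mathrm{He}_\alpha$, $1\le|\alpha|\le k$, vanish.

If $\gamma$ is standard Gaussian, then $E\,\mathrm{He}_\alpha(\gamma+x)=x^\alpha$. Take $\gamma$ and a fair sign $\eta$ independent of each other and of the path. The Hermite moments of $\gamma+\eta\lambda f$ are zero in odd degrees. In even degrees they are

$$\lambda^{|\alpha|}a_\alpha,\qquad a_\alpha=Ef^\alpha.\tag{16}$$

Say that an array $(b_\alpha)_{1\le|\alpha|\le k}$ has *cost* at most $\kappa$ if some probability law has Hermite moments $-b_\alpha/\kappa$, and its one-dimensional marginals have density at most 2 relative to the Gaussian. By mixing laws, including the Gaussian law, one sees that such bounds can be added, scaled and increased.

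It suffices to show that (16) has cost at most 1. We then use $g=\gamma+\eta\lambda f$ with probability $1/2$. Otherwise we draw $g$ from the cancelling law and set $\eta=0$. This gives the claim.

*A product law.* Let $U_1,\dots,U_t$ be disjoint sets of coordinates. Let $P_l$ be a combination of Hermite products of degree exactly $b\ge1$ in the coordinates $U_l$. Let $A_l=\mathrm{He}_{\beta_l}/\beta_l!$, with $|\beta_l|+b\le k$, use only coordinates outside all of $U_1,\dots,U_t$. If $t=1$ or $b\ge m+1$, then

$$\Big(\sum_lE[\mathrm{He}_\alpha A_lP_l]\Big)_\alpha\quad\text{has cost at most }\ \kappa=9^k\max_l\|P_l\|_2.\tag{17}$$

To see this, use the Riesz product $\prod_l(1-\tilde A_l\tilde P_l/\kappa)$ as a density relative to the Gaussian. Its factors lie in $[0,2]$, and the $l$th integrates to 1 over $U_l$. This gives total mass 1 and the marginal bound. When the product is expanded and integrated against $\mathrm{He}_\alpha$, a term containing $\tilde P_l$ vanishes unless $\alpha$ has degree $b$ in $U_l$. A term with two such factors would need $|\alpha|\ge2b>k$. Only the single terms remain, which proves (17).

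*The cost of (16).* Fix an even degree $p\le2m$. If $|\alpha|=p$ and $a_\alpha\ne0$, the nodes of $\alpha$ lie on one path. List their levels, with multiplicity, as $j-r_1,\dots,j-r_p$, where $0=r_1\le\dots\le r_p<J$. The index $\alpha$ is determined by $r=(r_i)$ and its deepest node, and

$$|a_\alpha|\le B^{-j+(pj-\sum_ir_i)/(2m)}.\tag{18}$$

If $p\le m$, use (17) with one block, $A_1=1$ and $P_1=\sum_{|\alpha|=p}a_\alpha\mathrm{He}_\alpha/\alpha!$. By (18),

$$\|P_1\|_2^2\le C\sum_{j=J+1}^{2J}B^{-j(1-p/m)}.$$

The degree $p$ part of $(a_\alpha)$ thus costs at most $C$ for $p<m$. For $p=m$, which occurs only when $m$ is even, it costs at most $C\sqrt J$.

If $p>m$, fix $r$, put $\rho=r_{m+1}$, and let $b\ge m+1$ be the number of $i$ with $r_i\le\rho$. Make one block for each admissible $j$ and each node $u$ at level $j-\rho$. The block consists of the nodes in the subtree rooted at $u$ whose levels are $j-r_i$, $i\le b$.

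The $B^\rho$ indices of type $r$ belonging to $(j,u)$ have the form $\alpha'+\beta$. Here $\alpha'$ lies in the block, and $\beta$ is a fixed index on the strict ancestors of $u$. Take

$$A=\mathrm{He}_\beta/\beta!,\qquad P=\sum_{\alpha'}a_{\alpha'+\beta}\,\mathrm{He}_{\alpha'}/\alpha'!.$$

Two values of $j$ use a common level only if their difference is some $r_i-r_{i'}$. We can therefore divide the values of $j$ into at most $p^2$ groups, in each of which the sets of levels used are disjoint. Apply (17) to each group.

The norm $\|P\|_2$ is at most $B^{\rho/2}$ times the right side of (18). Since $j-\rho>J$, all indices of type $r$ together cost at most $CB^{-s(r)/(2m)}$, where

$$s(r)=(2m-p)J+\sum_{i\le m}r_i+\sum_{i>m}(r_i-\rho).$$

For fixed $\rho$, the sums over the other entries of $r$ are geometric. There are at most $J$ values of $\rho$. Thus degree $p$ costs at most $CJB^{-J/(2m)}\le C$ if $m<p<2m$, and at most $CJ$ if $p=2m$.

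The last bound improves when $m$ is odd. If $r_m=0<\rho$, the deepest node occurs exactly $m$ times. Its sign $\sigma_j$ is fair given $v_j$, which determines every other factor of $f^\alpha$. Hence $a_\alpha=0$. The types with $\rho=0$ cost at most $C$, and those with $r_m\ge1$ cost at most $CJB^{-1/(2m)}$.

For either parity, then, (16) costs at most

$$C\big(\lambda^2+\lambda^m\sqrt\Gamma+\lambda^{2m}\Gamma\big),$$

which is at most 1 when $c$ is small. This proves the claim.

### B. Paths as half-spaces

Write $x=(z,y)\in\mathbf R^{d-1}\times\mathbf R$. For $h=(s,t)\in[0,1/(4d))^d$, let

$$H_h=\{x:y\le s^tz+t\}.$$

Let $q\ge2$ be even and $B=q^d$. Take as the nodes at level $j$ the $q$-adic subcubes of the parameter cube, which have side $1/\ell_j$ with $\ell_j=4dq^j$. Denote the center of $v$ by $(s_v,t_v)$. A uniform $h$ gives a uniform path, and we set $\sigma_j=\operatorname{sign}(t-t_{v_j})$.

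Choose a smooth function supported in $[-2d,2d]$ whose $(d+1)$st derivative $\chi$ satisfies $\chi(u)=u$ on $[-d,d]$. Choose a smooth even function $\pi(z)$ of integral 1 supported in $(-\frac12,\frac12)^{d-1}$; for $d=1$ this factor is omitted. For $v\in V$ at level $j$, define

$$\psi_v(x)=\ell_j^{1/2}\,\pi(z)\,\chi'\big(\ell_j(y-s_v^tz-t_v)\big).$$

These are localized ridgelets (compare [18]), supported in $[-\frac12,\frac12]^d$. For $h\in v$, integrating first in $y$ gives $\int_{H_h}\psi_v=\ell_j^{1/2}(t-t_v)$. Consequently

$$E\Big[\sigma_j\int_{H_h}\psi_{v_j}\Big]=\tfrac14\ell_j^{-1/2}.\tag{19}$$

We also need the bound

$$\Big\|\sum_vc_v\psi_v\Big\|_2\le C_1\Big(\sum_vc_v^2\Big)^{1/2},\tag{20}$$

with $C_1$ depending only on $d$.

Two functions at the same level have inner product $\int\pi(z)^2A(b^tz+b_0)\,dz$. Here $(b,b_0)\in\mathbf Z^d$ is $\ell_j$ times the difference of their centers, and $A$ is the autocorrelation of $\chi'$. The integral vanishes unless $|b_0|\le C(1+|b|)$. Moreover, $A$ is the $(d+1)$st derivative of a smooth function of compact support. Integrating by parts in the coordinate where $b$ is largest therefore bounds the integral by $C(1+|(b,b_0)|)^{-d-1}$. This is summable over $\mathbf Z^d$, which proves (20) within one level. The same proof applies with $\chi$ or $\chi''$ in place of $\chi'$.

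Now let $F_j$ be the level $j$ part of $\sum c_v\psi_v$, with coefficient vector $c^{(j)}$. We have $F_j=\ell_j^{-1}\partial_yG_j$ with $\|G_j\|_2\le C|c^{(j)}|$, and $\|\partial_yF_i\|_2\le C\ell_i|c^{(i)}|$. For $i<j$, integration by parts gives

$$|\langle F_i,F_j\rangle|\le Cq^{i-j}|c^{(i)}||c^{(j)}|.$$

Summing over $i$ and $j$ proves (20).

### C. The sample

Put $\Lambda=B^{4J}$, and assume that

$$\Lambda\le n^{1/(2k+2)}.\tag{21}$$

Let $Z_1,\dots,Z_n$ be independent, uniform on $[-\frac12,\frac12]^d$, and independent of $(g,\eta,h)$. Define the matrix

$$T_{iv}=\frac{\psi_v(Z_i)}{4C_1\sqrt n}.$$

By (20), $ET^tT\le I/16$. Since $|V|\le2B^{2J}$ and $|\psi_v|\le CB^J$, the variances of the entries of $T^tT$ sum to at most $C\Lambda^2/n$. The event $G$ that $T$ has operator norm at most $1/2$ therefore has probability at least $1-C\Lambda^2/n$. Conditionally on any value of $Z=(Z_i)$, we also have, using (15),

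$$\|(Tg)_i\|_{k+1}\le C\Lambda/\sqrt n,\qquad(TT^t)_{ii}\le C\Lambda/n.\tag{22}$$

On $G$, take a fresh standard Gaussian vector $\gamma'\in\mathbf R^n$ and put

$$\xi_i=\operatorname{sign}\big(Tg+(I-TT^t)^{1/2}\gamma'\big)_i.$$

Let $\xi_S=\prod_{i\in S}\xi_i$ for $1\le|S|\le k$. The added Gaussian vector has covariance between $3I/4$ and $I$. Thus $E[\xi_S\mid Z,g]$ is a smooth function of $((Tg)_i)_{i\in S}$ whose derivatives of order $k+1$ are bounded by $C$.

If $g$ were standard Gaussian, this function would have mean zero. Its Taylor polynomial of degree $k$ has the same mean for our $g$ as for a Gaussian one. Bounding both remainders as in (22) gives

$$|E[\xi_S\mid Z]|\le C(\Lambda/\sqrt n)^{k+1},\qquad\sum_SE[\xi_S\mid Z]^2\le C\Lambda^{2k+2}/n\le C.$$

Apply (14) to the multilinear polynomial $P$ with coefficients $E[\xi_S\mid Z]$. It gives $\|\tilde P\|_\infty\le\kappa$ for a constant $\kappa$. Keep $\xi$ with probability $1/(1+\kappa)$, and otherwise draw new signs from the density $1-\tilde P/\kappa$. Outside $G$, use independent fair signs. Given $Z$, the resulting signs $\xi_i^*$ are fair and exactly $k$-wise independent.

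Put $X_i=Z_i$ if $\xi_i^*=1$, and $X_i=Z_i+(0,\dots,0,1)$ otherwise. The $X_i$ are $k$-wise independent and uniform on a fixed box. No $H_h$ meets the translated cube, so

$$I_{H_h}(X_i)=\tfrac12(1+\xi_i^*)I_{H_h}(Z_i).$$

Apply (7) to the independent $Z_i$, and retain only the case in which $\xi$ is kept. This gives

$$\sqrt n\,E\Delta\ge\frac c{\sqrt n}E\Big[I_G\,\eta\sum_i\xi_iI_{H_h}(Z_i)\Big]-C.$$

On $G$, the conditional mean of $\xi_i$ given $(Z,g,\eta,h)$ is $\sqrt{2/\pi}\,(Tg)_i$, up to an error whose mean absolute value is at most $C\Lambda^2/n$ by (22). These errors contribute at most $C\Lambda^2/\sqrt n\le C$. Removing $I_G$ from the main term then costs at most $C\Lambda^3/n\le C$. Using (15) and (19), we arrive at

$$\sqrt n\,E\Delta\ \ge\ c\,E\Big[\eta\sum_vg_v\int_{H_h}\psi_v\Big]-C\ \ge\ c\,\Gamma^{-1/(2m)}\sum_{j=J+1}^{2J}q^{j(d/m-1)/2}-C.\tag{23}$$

It remains to choose $q$ and $J$ subject to (21). By (10), we may assume that $n$ is large.

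- If $m=d$ is even, take $q=2$ and $J\asymp\log n$. Then $\Gamma=J$, and (23) has order $J^{1-1/(2d)}$. This completes (4).
- If $m=d$ is odd, take $q=2J^2$ and $J\asymp\log n/\log\log n$. Then $\Gamma=1+Jq^{-1/2}\le2$, and (23) has order $J$. This completes (5).
- If $m<d$, take $J=1$ and let $q$ be of the order of a small power of $n$. Then (23) has order $q^{d/m-1}$. This completes (6).

## V. Extensions

The examples do not need a contrived procedure. Let both states have law $\mu$. Take the first sample from one of the examples, and let the second be an independent sample of size $n$, independent of the first. Every rule has $L_1+L_2=1$. Since an open half-space is an increasing union of closed ones, $\sup_H(\hat\mu(H)-\mu(H))=\Delta$. The procedure that minimizes $\hat L_1+\hat L_2$ therefore satisfies

$$E[(L_1+L_2)-(\hat L_1+\hat L_2)]\ge E\Delta-Cn^{-1/2}.$$

For large $n$, minimizing the number of errors on the data thus attains the lower bounds in (3)–(6) for at least one state.

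Devroye and Wagner also treat rules that are linear in a fixed measurable vector $\Phi(X)$. Applying $\Phi$ preserves $k$-wise independence, so the upper bounds hold with $d$ replaced by the number of components of $\Phi$.

Finally, suppose that there are $M$ states and that the rule chooses the smallest index maximizing $w_i^tX+w_{i0}$. In the bound of [1], the degree of the polynomial factor is multiplied by $M-1$. One might therefore expect $d(M-1)$ to replace $d$ in our exponents. In fact, for all distributions, all procedures and all $k$-wise independent samples of size $n$ from state $i$,

$$E|\hat L_i-L_i|\le\begin{cases}Cn^{-1/2},&m>d,\\Cn^{-m/(d+m)}(\log n)^{M-1},&m\le d,\end{cases}\tag{24}$$

where constants may now depend on $M$ as well.

The region assigned to a state is an intersection of $M-1$ open or closed half-spaces. Fix $J$ with $2^J\le n$. If $m>d$, put $\omega(l)=2^{-l/2}$ and $N=1$. If $m\le d$, put $\omega(l)=2^{(J-l)d/(2m)-J/2}$ and $N=J+1$. In both cases,

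$$\sum_{j=0}^{J-l}2^{jd/(2m)}\omega(l+j)\le CN\omega(l).\tag{25}$$

We show by induction on $t$ that, for each Borel set $A$ with $\mu(A)\le2^{-l}$, $0\le l\le J$, there is a random variable $Y$ with

$$\sup|\nu(A\cap H^1\cap\dots\cap H^t)|\le Y+C(J+1)^t\sqrt n\,2^{-J},\qquad\|Y\|_{2m}\le CN^t\omega(l).$$

For $t=0$ this follows from (8), and for $\mu(A)=0$ it is trivial. Otherwise, chain $H^1$ as in Section II-A, using the measure $\mu(\cdot\mid A)$ and the levels $0\le j\le J-l$.

At level $j$, the function $I_AD_j$ is a difference of indicators of two sets. These sets have measure at most $2^{1-l-j}$ and range over at most $C2^{jd}$ possibilities. Apply the induction hypothesis to each, take the largest of the resulting variables $Y$, and sum over $j$ using (25). The remainder is at most $\max_E|\nu(A\cap E)|+2\sqrt n\,2^{-J}$, and its first term has $L^{2m}$ norm at most $C\omega(l)$. This completes the induction.

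Take $A=\mathbf R^d$ and $t=M-1$, with $2^J\asymp n$ if $m>d$ and $2^J\asymp n^{m/(d+m)}$ otherwise. This proves (24). A two-state rule is a special $M$-state rule, so the lower bounds carry over. In particular, for pairwise independent data the worst-case order is $n^{-1/(d+1)}$, up to logarithmic factors, for every fixed number $M\ge2$ of states.
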